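\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cinf}{\mathcal{C}_\infty}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the High-State-Power Capacity Results\\[2pt]
for Gaussian Networks with a State-Cognitive Helper}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A transmitter of power $P_1$ uses a unit-noise Gaussian channel with an
additive Gaussian state. A helper of power $P_0$ knows the state noncausally,
does not know the transmitter's message, and has a message of its own for a
state-free receiver. In the limit of infinite state power, Duan, Liang, Khisti
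and Shamai showed that the capacity region is
$R_0+R_1\le\frac12\log(1+P_0)$ when $P_1\ge P_0+1$, and they found parts of its
boundary otherwise. We give a short proof of these results. One elementary
lemma converts the network into two ordinary Gaussian channels without state,
and Shannon's point-to-point theorem then gives the rates. No multiuser coding
theorem or lattice is needed, and the distribution of the state plays no role
in the achievability proof. The same lemma gives those authors' capacity
results for networks with more receivers, after one corner point is corrected.
\end{abstract}

\section{Introduction}

Coding against interference that is known at an encoder goes back to Gel'fand
and Pinsker \cite{GP} and Costa \cite{Costa}. The variant in which one terminal
knows the interference and another knows the message has been treated for the
multiple access channel in \cite{KL,PZEK,YLSP}, and for a single link with a
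helper in \cite{MK,PZEK,Sun}. Duan, Liang, Khisti and Shamai \cite{DLKS}
considered parallel links that share one helper, which also serves a receiver
of its own. Their central result is on the network with one assisted link
(model I) as the state power tends to infinity. It gives the capacity region
when the assisted transmitter is strong enough, and parts of the boundary
otherwise. In this paper we reprove it in full, as Theorem~\ref{th:I}.

Two routes to such results are known. The proof in \cite{DLKS} begins with an
inner bound for discrete memoryless channels, based on covering and joint
typicality decoding. It carries this bound over to Gaussian variables,
evaluates the mutual informations as functions of the state power, passes to
the limit, and optimizes a dirty paper coefficient. Philosof, Zamir, Erez and
Khisti \cite{PZEK} use dithered lattices instead. Their result for a helper with
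no message contains the nontrivial corner of the region in
Theorem~\ref{th:I}(i), and their scheme tolerates arbitrary interference. It
rests on the existence of asymptotically optimal high-dimensional lattices.

Our proof is a reduction to the Gaussian channel without state. The helper
rounds the interference $T$ to a point $U$ of a random set, in such a way that
$T-U$ is \emph{exactly} white Gaussian and independent of $T$. A comparison of
the volumes of two balls shows that a receiver can find $U$ if its output is
closer to $U$ than $T$ is, by a fixed factor. The helper arranges this by
subtracting part of $T-U$ from the channel. Once $U$ is removed, every receiver
faces an ordinary Gaussian channel, and the only thing left to check is one
inequality between variances.

The ingredients have precedents. Treating the helper's codeword as part of the
state, and recovering an auxiliary point before the message, are both from
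\cite{DLKS}. Our converse is a condensed form of the one there. Choosing the
first random point that falls in a set is the idea of min-wise hashing
\cite{Broder}, and the bound in Lemma~\ref{lem}(b) is an easy case of the
Poisson matching lemma of Li and Anantharam \cite{LA}. Making the rounding error
Gaussian by randomizing a radius is the layering method of Wilson
\cite{Wilson}, which Ling and Li \cite{LL} applied to vector quantizers. We
prove what we need of these directly. Our contribution is to combine them into
a conversion of the channel. Using \cite{LA} alone would shorten the coding step
of \cite{DLKS}, but would leave the evaluation of the resulting bound and the
limit in the state power. The conversion removes these steps too. The rates are
not new.

We then apply the lemma to the other two models of \cite{DLKS}. Model II adds a
state-free link that the helper disturbs, and needs the lemma twice. One corner
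point stated for this model in \cite{DLKS} has to be corrected when the helper
has a message (Remark~\ref{rem:fix}). Model III has $K$ links with independent
states, and needs only time sharing.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:I}, together with
Appendices~\ref{app:lem} and~\ref{app:outer}, is the complete proof for model I.
Sections~\ref{sec:II} and~\ref{sec:III} treat models II and III, and
Section~\ref{sec:end} concludes. Theorem numbers cited from \cite{DLKS} are
those of its April 2014 version.

\section{Channel Model}\label{sec:model}

All signals are vectors in $\R^n$, where $n$ is the block length. In model III
the outputs are
\[
Y_0=X_0+N_0,\qquad Y_k=X_0+X_k+S_k+N_k\quad(k=1,\dots,K).
\]
Model I is the case $K=1$. Model II is model I together with a further link
\[
Y_2=X_0+X_2+N_2 .
\]
The noises $N_k\sim\cN(0,I)$, the states $S_k\sim\cN(0,Q_kI)$ and the uniform
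messages $W_k$ of rates $R_k\ge0$ are mutually independent. The helper's input
$X_0$ is a function of $W_0$ and the states. For $k\ge1$, $X_k$ is a function of
$W_k$ alone. Every input must satisfy $\|X_k\|^2\le nP_k$, where $P_k>0$.
Receiver $k$ estimates $W_k$ from $Y_k$. The capacity region is the closure of
the set of rate tuples for which the average error probability can be made to
vanish as $n\to\infty$.

Let $\Cinf$ be the set of tuples that lie in the capacity region for all values
of the $Q_k$. Our inner bounds do not depend on the $Q_k$, and our outer bounds
converge as the $Q_k$ tend to infinity. The theorems therefore hold equally if
$\Cinf$ is defined as the upper or lower limit of the capacity regions.

Write $C(x)=\frac12\log(1+x)$. A \emph{Gaussian codebook of variance $p$} has
independent $\cN(0,p)$ entries. For $p=0$ it consists of the zero word and has
rate zero. The only coding theorem we use is the following
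\cite[Section 9.1]{CT}.

\medskip\noindent\textbf{Shannon's theorem.}
\emph{Suppose that a Gaussian codebook of variance $p$ and rate $R<C(p/v)$ is
used in additive $\cN(0,vI)$ noise that is independent of the codebook and the
message. Then there is a decoder whose error probability, averaged over the
codebook, tends to zero.}

\section{Model I: $K=1$}\label{sec:I}

\subsection{Inner Bound}

The following lemma provides a rounding map $f$ for the helper and a recovery
map $g$ for the receiver.

\begin{lemma}\label{lem}
For every $n\ge1$, $\sigma>0$ and $0<\theta<1$ there is a random pair of maps
$f,g:\R^n\to\R^n$ with the following properties. Let $\Omega$ be a collection of
random variables independent of $(f,g)$, let $T\in\R^n$ be a function of
$\Omega$, and put $U=f(T)$.
\begin{enumerate}
\item[(a)] $T=U+\sigma Z$, where $Z\sim\cN(0,I)$ is independent of $\Omega$.
\item[(b)] If $Y\in\R^n$ is a function of $(\Omega,U)$, then
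\[
\Pr\{g(Y)\ne U\}\le\Pr\{\|Y-U\|>\theta\|T-U\|\}+\theta^n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

We will use (b) when $Y-U\sim\cN(0,vI)$ for a fixed $v<\sigma^2$. Then
$\|Y-U\|^2/n\to v$ and $\|T-U\|^2/n\to\sigma^2$ in probability. For any $\theta$
with $v/\sigma^2<\theta^2<1$, it follows that $\Pr\{g(Y)\ne U\}\to0$.

In the next proposition the rounding error has standard deviation
$\sigma=\sqrt b+c$. The helper spends power $b$ to remove the part $\sqrt b\,Z$,
and receiver 1 accepts the rest, $cZ$, as noise.

\begin{proposition}\label{prop:inner}
Let $0<b\le P_0$, $0<p\le P_1$ and $c\ge0$ satisfy
\begin{equation}\label{eq:cond}
p+1+c^2\le(\sqrt b+c)^2 .
\end{equation}
Then, in model I,
$\Bigl(C(P_0)-C(b),\ C\bigl(\tfrac{p}{1+c^2}\bigr)\Bigr)\in\Cinf$.
\end{proposition}

\begin{proof}
The region is closed. By lowering first $p$ and then $b$ slightly, we may
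assume that $p<P_1$, that $b<P_0$, and that \eqref{eq:cond} is strict. Fix
$0<a<P_0-b$.

Let $X_0'$ and $X_1$ be the codewords of $W_0$ and $W_1$ in independent Gaussian
codebooks of variances $a$ and $p$. Let $\Omega$ consist of the codebooks,
messages, state and noises. Apply Lemma~\ref{lem} with $T=S_1+X_0'$ and
$\sigma=\sqrt b+c$. The helper knows $T$, and hence $Z$. It sends
$X_0=X_0'-\sqrt b\,Z$, so that
\begin{equation}\label{eq:clean}
Y_0=X_0'+(N_0-\sqrt b\,Z),\qquad Y_1-U=X_1+(N_1+cZ).
\end{equation}
By Lemma~\ref{lem}(a), these are two Gaussian channels whose noises have
variances $1+b$ and $1+c^2$ and are independent of the codebooks and messages.
The vector $Y_1-U$ is white Gaussian of variance $p+1+c^2<\sigma^2$. By
Lemma~\ref{lem}(b), it equals $Y_1-g(Y_1)$, which receiver 1 can compute, except
with vanishing probability. Shannon's theorem and the union bound now give
vanishing error probability whenever
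\[
R_0<C\Bigl(\frac a{1+b}\Bigr),\qquad R_1<C\Bigl(\frac p{1+c^2}\Bigr).
\]

The inputs are white Gaussian of variances $a+b<P_0$ and $p<P_1$. Sending zero
in place of any input that exceeds its power constraint therefore adds $o(1)$
to the error probability. Some realization of the codebooks and of $(f,g)$ does
at least as well as the average, and this is a deterministic code. Finally, as
$a\uparrow P_0-b$, the bound on $R_0$ tends to $C(P_0)-C(b)$.
\end{proof}

\begin{remark}
The proof uses nothing about $S_1$ except its independence of the messages and
noises. For comparison with \cite{DLKS}, the auxiliary variable there
corresponds to $\alpha U$, with dirty paper coefficient $\alpha=\sqrt b/\sigma$.
\end{remark}

\subsection{Outer Bound}

\begin{proposition}\label{prop:outer}
In model I with state power $Q_1>0$, every pair in the capacity region satisfies
\[
R_1\le C(P_1),\qquad R_0+R_1\le C(P_0)+C(P_1/Q_1).
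\]
In particular, $R_0+R_1\le C(P_0)$ on $\Cinf$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

\subsection{Capacity Region}

The following statement contains Theorems 1, 2 and 3 of \cite{DLKS}.

\begin{theorem}\label{th:I}
In model I, the point $(C(P_0),0)$ is on the boundary of $\Cinf$. Moreover:
\begin{enumerate}
\item[(i)] If $P_1\ge P_0+1$, then $\Cinf$ is the set of rate pairs with
$R_0+R_1\le C(P_0)$.
\item[(ii)] If $1\le P_1<P_0+1$, the segment from $(C(P_0),0)$ to
$\bigl(\frac12\log\frac{P_0+1}{P_1},\,\frac12\log P_1\bigr)$ is on the boundary
of $\Cinf$.
\item[(iii)] If $P_1\le P_0-1$, the segment from $(0,C(P_1))$ to
$\bigl(\frac12\log\frac{P_0+1}{P_1+2},\,C(P_1)\bigr)$ is on the boundary of
$\Cinf$.
\end{enumerate}
\end{theorem}

\begin{proof}
The point $(C(P_0),0)$ is in $\Cinf$ by Shannon's theorem. The choice
$c=1/\sqrt b$, $p=b+1$ gives equality in \eqref{eq:cond}, and $p/(1+c^2)=b$.
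Hence
\begin{equation}\label{eq:line}
\bigl(C(P_0)-C(b),\ C(b)\bigr)\in\Cinf
\qquad\text{for }0<b\le\min\{P_0,\,P_1-1\}.
\end{equation}
All these points meet the bound $R_0+R_1\le C(P_0)$. Since rates can always be
lowered, this proves the first assertion, (i) and (ii).

For (iii), take $c=0$, $p=P_1$ and $b=P_1+1$. This gives the second endpoint,
and lowering $R_0$ gives the segment. All its points meet the bound
$R_1\le C(P_1)$.
\end{proof}

\section{Model II: $K=2$}\label{sec:II}

Here the helper's signal also reaches receiver 2, which has no state to cancel.
We allow the helper a message throughout. A dedicated helper is the case $a=0$
below.

\begin{proposition}\label{prop:outerII}
In model II, every tuple in $\Cinf$ satisfies
\[
R_1\le C(P_1),\quad R_2\le C(P_2),\quad R_0+R_1\le C(P_0),\quad
R_0+R_1+R_2\le C(P_0+P_2).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:more}.
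\end{proof}

As in \cite{DLKS}, receiver 2 may either treat $X_0$ as noise or remove it. To
make removal possible, the helper rounds its signal a second time, with error
variance
\[
d=\frac{P_0(P_2+1)}{P_0+P_2+1}.
\]
This is the mean square error of the best linear estimate of $X_0$ from $Y_2$ at
full powers.

\begin{proposition}\label{prop:innerII}
In model II, let $a\ge0$, $b>0$, $c\ge0$ and $0<p\le P_1$.
\begin{enumerate}
\item[(a)] If $a+b\le P_0$ and \eqref{eq:cond} holds, then
\[
\Bigl(C\bigl(\tfrac a{1+b}\bigr),\ C\bigl(\tfrac p{1+c^2}\bigr),\
C\bigl(\tfrac{P_2}{1+a+b}\bigr)\Bigr)\in\Cinf .
\]
\item[(b)] If $a+b+d\le P_0$ and $p+1+c^2+d\le(\sqrt b+c)^2$, then
\[
\Bigl(C\bigl(\tfrac a{1+b+d}\bigr),\ C\bigl(\tfrac p{1+c^2+d}\bigr),\
C(P_2)\Bigr)\in\Cinf .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
As before, we may assume that $p<P_1$ and that both hypotheses of the part in
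question are strict. Define $X_0',X_1,\sigma,U,Z$ as in the proof of
Proposition~\ref{prop:inner}. Transmitter 2 uses a Gaussian codebook of variance
$p_2<P_2$. Its codebook, message and noise are included in $\Omega$.

For (a), the helper again sends $X_0=X_0'-\sqrt b\,Z$. Receivers 0 and 1 work as
before, and receiver 2 sees independent white Gaussian noise $X_0+N_2$ of
variance $1+a+b$.

For (b), take an independent pair $(f',g')$ from Lemma~\ref{lem}, with
$\sqrt d$ in place of $\sigma$ and $(\Omega,f,g)$ in place of $\Omega$. The
helper sends
\[
X_0=f'(X_0'-\sqrt b\,Z)=X_0'-\sqrt b\,Z-\sqrt d\,Z',
\]
where $Z'\sim\cN(0,I)$ is independent of $(\Omega,f,g)$. This adds
$-\sqrt d\,Z'$ to both noises in \eqref{eq:clean}. Since $(\Omega,Z')$ is
independent of $(f,g)$, Lemma~\ref{lem}(b) applies to $(f,g)$ with
$(\Omega,Z')$ in place of $\Omega$. Thus receiver 1 still recovers $U$, because
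$p+1+c^2+d<\sigma^2$.

The input $X_0$ is white Gaussian of variance $P=a+b+d<P_0$. With
$\lambda=P/(P+p_2+1)$, the vector $\lambda Y_2-X_0$ is white Gaussian of
variance
\[
\frac{P(p_2+1)}{P+p_2+1}<d .
\]
By Lemma~\ref{lem}(b), $g'(\lambda Y_2)=X_0$ except with vanishing probability.
Receiver 2 subtracts this vector and is left with $X_2+N_2$.

In both parts we apply Shannon's theorem, enforce the power constraints and fix
a realization as in Proposition~\ref{prop:inner}. Then we let
$p_2\uparrow P_2$.
\end{proof}

\begin{theorem}\label{th:II}
In model II, let $0\le a<P_0$ and $r=C\bigl(\frac a{1+P_0-a}\bigr)$. The
following segments are on the boundary of $\Cinf$.
\begin{enumerate}
\item[(i)] If $b:=P_0-a-d>0$, the segment from $(r,0,C(P_2))$ to
$(r,C(P_1/v),C(P_2))$, where
\[
v=\begin{cases}
\dfrac{(1+P_0-a+P_1)^2}{4b}-P_1 & \text{if } 1+P_0-a+P_1\ge2b,\\[8pt]
1+d & \text{otherwise.}
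\end{cases}
\]
\item[(ii)] If $P_1\ge P_0-a+1$, the segment from $(r,C(P_0-a),0)$ to
$\bigl(r,C(P_0-a),C(\frac{P_2}{P_0+1})\bigr)$. The latter point attains the sum
capacity, which is $C(P_0+P_2)$.
\item[(iii)] If $P_1\le P_0-a-1$, the segment from $(r,C(P_1),0)$ to
$\bigl(r,C(P_1),C(\frac{P_2}{a+P_1+2})\bigr)$.
\end{enumerate}
For $a=0$ they are also on the boundary of the $(R_1,R_2)$ region with a
dedicated helper.
\end{theorem}

\begin{proof}
For (i), use Proposition~\ref{prop:innerII}(b) with $p=P_1$ and the least
admissible $c$, namely $c=\max\{0,\,P_1+1+d-b\}/(2\sqrt b)$. Then $1+c^2+d=v$.
For (ii), use Proposition~\ref{prop:innerII}(a) with $b=P_0-a$, $c=1/\sqrt b$
and $p=b+1$. For (iii), use it with $b=P_1+1$, $c=0$ and $p=P_1$, and note that
$C(a/(1+b))\ge r$.

Lowering rates gives the three segments. They meet the bounds $R_2\le C(P_2)$,
$R_0+R_1\le C(P_0)$ and $R_1\le C(P_1)$ of Proposition~\ref{prop:outerII},
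respectively. The second endpoint in (ii) also meets the bound on
$R_0+R_1+R_2$.
\end{proof}

\begin{remark}\label{rem:fix}
For $a=0$ this is Theorem 4 and Corollary 3 of \cite{DLKS}. For $0<a<P_0$ it is
Theorem 5 there, with $a=P_{00}$ and two changes. First, we state the hypothesis
$b>0$ in (i), without which the formula for $R_1$ does not give a positive rate.
Second, \cite{DLKS} has $C(\frac{P_2}{P_1+2})$ as the last coordinate in (iii),
which is too large in general. For $P_0=11$, $P_1=1$ and $P_2=a=9$ it would give
the sum rate $\frac12\log32$, whereas Proposition~\ref{prop:outerII} allows at
most $\frac12\log21$.
\end{remark}

\section{Model III: General $K$}\label{sec:III}

\begin{proposition}\label{prop:outerIII}
In model III, every tuple in $\Cinf$ satisfies $R_0+R_1+\dots+R_K\le C(P_0)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:more}.
\end{proof}

The time-sharing argument of \cite{DLKS} now gives Theorems 6 and 7 and
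Corollary 4 of that paper. All sums below run over $k=1,\dots,K$.

\begin{theorem}\label{th:III}
In model III, the largest sum rate in $\Cinf$ is $C(P_0)$. It is attained at
\[
R_k=\gamma_kC(b_k)\quad(1\le k\le K),\qquad
R_0=C(P_0)-\sum\gamma_kC(b_k),
\]
whenever $\gamma_k\ge0$, $\sum\gamma_k=1$, $0\le b_k\le P_0$ and
$\gamma_k(b_k+1)\le P_k$. If $\sum P_k\ge P_0+1$, it is attained with $R_0=0$.
If $P_k\ge P_0+1$ for every $k\ge1$, then $\Cinf$ is the set of rate tuples with
$R_0+\sum R_k\le C(P_0)$.
\end{theorem}

\begin{proof}
Give link $k$ a fraction $\gamma_k$ of the block. During this time transmitter
$k$ uses power $b_k+1$, the helper uses power $P_0$, and the other transmitters
are silent. Use the point \eqref{eq:line} with $b=b_k$, or $(C(P_0),0)$ if
$b_k=0$. This respects the power constraints and gives the stated rates, whose
sum meets Proposition~\ref{prop:outerIII}.

If $\sum P_k\ge P_0+1$, take $b_k=P_0$ and $\gamma_k$ proportional to $P_k$. If
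every $P_k\ge P_0+1$, the stated points include all nonzero vertices of the
simplex, and time sharing and lowering rates give the rest.
\end{proof}

\section{Conclusion}\label{sec:end}

A helper can exchange a state of any power for a Gaussian state $\sigma Z$ of a
power it chooses, provided that the receiver's output after the exchange has
variance below $\sigma^2$. In model I this condition is \eqref{eq:cond}, and the
two choices $c=1/\sqrt b$ and $c=0$ give the boundary segments found in
\cite{DLKS}. We have not addressed the parts of the boundary that were left
open there.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{lem}}\label{app:lem}

Let points arrive in $\R^n$ according to a Poisson process of rate one per unit
volume and unit time, starting at time zero. Independently, draw a radius
$\rho>0$ with density proportional to $r^{n+1}e^{-r^2/2\sigma^2}$. Define
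\begin{align*}
f(t)&=\text{the first point to arrive within distance $\rho$ of $t$},\\
g(y)&=\text{the first point to arrive within distance $\theta\rho$ of $y$}.
\end{align*}
Almost surely every ball has a unique first point, so both maps are well
defined. We identify $(f,g)$ with the process and the radius that define it.

Condition on $\Omega$ and $\rho$. Let $\cA$ be the ball of radius $\rho$ about
$T$, and let $|\cA|$ be its volume. By the basic properties of the Poisson
process \cite{Kingman}, $U$ is uniform on $\cA$ and its arrival time $\tau$ is
exponential with mean $1/|\cA|$. Moreover, $U$, $\tau$ and the arrivals outside
$\cA$ are independent.

(a) Average over $\rho$. The density of $T-U$ at $z$, given $\Omega$, is
proportional to
\[
\int_{\|z\|}^\infty r^{-n}\,r^{n+1}e^{-r^2/2\sigma^2}\,dr
=\sigma^2e^{-\|z\|^2/2\sigma^2}.
\]
So $T-U\sim\cN(0,\sigma^2I)$, whatever the value of $\Omega$.

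(b) Condition on $U$ as well as on $\Omega$ and $\rho$. This fixes $Y$ and the
ball $\cB$ of radius $\theta\rho$ about $Y$. Suppose that
$\|Y-U\|\le\theta\|T-U\|$. Then $U\in\cB$, so $g(Y)\ne U$ only if some point
arrives in $\cB$ before time $\tau$. Such a point lies outside $\cA$, since $U$
is the first point in $\cA$. The expected number of such points is
\[
|\cB\setminus\cA|\;\mathbb E[\tau]\le\frac{|\cB|}{|\cA|}=\theta^n ,
\]
which bounds the probability that one exists. Averaging over $\Omega$, $\rho$
and $U$ proves (b). \qed

\section{Proof of Proposition \ref{prop:outer}}\label{app:outer}

Consider codes with vanishing error probability. Since $X_0+S_1$ is independent
of $(W_1,N_1)$, Fano's inequality and data processing give
$nR_1-o(n)\le I(W_1;X_1+N_1)\le nC(P_1)$.

Each receiver's error probability involves only its own noise, so we may take
all noises equal to one vector $N$. Put $W=(W_0,W_1)$ and $V=X_1+S_1$. Then
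$Y_1=V+Y_0$, so $W$ can be decoded from $(V,Y_0)$. Given $W$, the vector $V$ is
a translate of $S_1$. Given $(W,V)$, the state and hence $X_0$ are known, and
$Y_0$ is a translate of $N$. Thus $h(V,Y_0\mid W)=h(S_1)+h(N)$, and
\begin{align}
n(R_0+R_1)-o(n)\le I(W;V,Y_0)
&\le[h(V)-h(S_1)]+[h(Y_0)-h(N)]\nonumber\\
&\le nC(P_1/Q_1)+nC(P_0).\label{eq:conv}
\end{align}
The last step is the Gaussian maximum entropy bound, since $V$ and $Y_0$ have
total variances at most $n(P_1+Q_1)$ and $n(P_0+1)$. \qed

\section{Proof of Propositions \ref{prop:outerII} and \ref{prop:outerIII}}
\label{app:more}

Let $W$ be the tuple of all messages, and again take all noises equal to $N$.

In model II, the first three bounds follow as in Appendix~\ref{app:outer}. For
the fourth, an observer of $(V,Y_2)$ can decode $W_2$, form $Y_0=Y_2-X_2$, and
then decode $W_0$ and $W_1$. Given $(W,V)$, the vector $Y_2$ is a translate of
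$N$. Its total variance is at most $n(P_0+P_2+1)$, because $X_0$, $X_2$ and $N$
are independent. So \eqref{eq:conv}, with $Y_2$ in place of $Y_0$, gives
$R_0+R_1+R_2\le C(P_1/Q_1)+C(P_0+P_2)$.

In model III, take $V=(X_1+S_1,\dots,X_K+S_K)$. Every output is a function of
$(V,Y_0)$, and \eqref{eq:conv} becomes
\[
R_0+\dots+R_K\le\sum_{k=1}^KC(P_k/Q_k)+C(P_0).
\]
In both models, let the state powers tend to infinity. \qed

\end{document}
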